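# CONSISTENCY OF INTRINSIC BAYES FACTORS FOR ARBITRARY DESIGNS, AND THE LIMITS OF AUTOMATIC MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

Intrinsic Bayes factors can be inconsistent when observations differ greatly in information content. We determine how far weighting of training samples, or any other automatic remedy, can go. For two nested normal linear models with unknown variance, we give a necessary and sufficient condition for a weighted arithmetic intrinsic Bayes factor to be consistent under the smaller model. Designs, dimensions and design-based weights are arbitrary, provided the residual degrees of freedom diverge. Under the larger model we find the sharp detection threshold, when the number of tested coefficients is small relative to the signal and to those degrees of freedom.

In fixed dimension, information weights give consistency (under the null and almost every alternative) for all bounded designs with diverging information, if the null model is an intercept or an additive one- or two-way layout. They can fail once it contains a covariate, and a modified scheme repairs this. A sequential version covers logistic, Poisson and censored exponential regression with a simple null and bounded covariates. Without boundedness, no procedure that ignores the order of the observations and the units of the covariates is consistent for all designs with diverging information. Among invariant procedures that are uniformly consistent under the larger linear model, the modified scheme is consistent under the smaller one for the largest possible set of designs.

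*Key words and phrases.* Intrinsic Bayes factors, training samples, consistency, effective sample size, unbalanced designs, invariance.

**1. Introduction.** An objective Bayes factor must take its scale from the experiment, since it has no prior information to take it from. Intrinsic Bayes factors (IBFs) do so by setting aside small training samples [Berger and Pericchi (1996a, 1996b)]. When some observations carry far more information than others, the choice of training samples can decide the outcome.

Berger and Pericchi (2004) showed that the usual IBF is inconsistent in the regression example of Findley (1991). They repaired that example by weighting training samples by their information, an idea of de Vos (1993), and suggested such weights for the general linear model. For censored and discrete data they proposed drawing observations one at a time until the posterior is proper. They left the choice among these devices to judgement. Two questions remain. When does a given weighting work? Is there any automatic method that always works?

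Most consistency theory for objective Bayes factors concerns $g$-priors, their mixtures or closed-form intrinsic priors, and assumes that information grows in proportion to the sample size. See Fernández, Ley and Steel (2001), Liang et al. (2008), Casella et al. (2009) and Bayarri et al. (2012), and for growing dimension Moreno, Girón and Casella (2010) and Moreno, Serrano-Pérez and Torres-Ruiz (2025). That assumption excludes designs like Findley's. Unbalanced designs motivate the effective sample sizes of Berger, Bayarri and Pericchi (2014) and Bayarri et al. (2019). Bounds on IBFs over training samples are studied by Betancourt, Clare and Pericchi (2026).

We work with the actual average over training samples. Section 2 answers the first question for the linear model, in terms of one number computed from the design and the weights. Section 3 evaluates this number for information weights. Section 4 merges weighting and sequential sampling into a single scheme for censored and discrete regression. Section 5 answers the second question in the negative, for Bayesian and non-Bayesian methods alike, and identifies what can still be achieved. The rest of this section sets up the notation.

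1.1. *Weighted intrinsic Bayes factors.* Let
$$y\sim\mathcal N_n(Z\alpha+X\beta,\sigma^2I),\qquad M_0:\beta=0,\qquad M_1:\beta\in\mathbb R^d,$$
with $\alpha\in\mathbb R^{k_0}$ and $\sigma$ unknown. The design $W=(Z,X)$ has rows $(z_i',x_i')$ and rank $k=k_0+d$, where $k_0\ge0$ and $d\ge1$. Put $\nu=n-k$. A set used as a subscript selects rows, and $|\cdot|$ applied to a matrix is its determinant.

The information about $\beta$ in a set $A$ of observations is the matrix $J_A$ defined by
$$\beta'J_A\beta=\min_\alpha\|X_A\beta-Z_A\alpha\|^2 .$$
It increases with $A$, is superadditive over disjoint sets, and satisfies $|W_A'W_A|=|Z_A'Z_A|\,|J_A|$. For the whole sample we write $J$ or $J_n$. The noncentrality is $\lambda=\beta'J\beta/\sigma^2$.

Under the reference priors $1/\sigma$, a minimal training sample is a set $S$ of $k+1$ observations with $W_S$ of rank $k$. Its share of the information is $r_S=|J_S|/|J|\in(0,1]$. Let $R_j$ and $R_j(S)$ be the residual sums of squares under $M_j$ for the whole sample and for $S$. The Bayes factor of $M_1$ to $M_0$ after training on $S$ is [Berger and Pericchi (2004), equation (20)]
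$$B_S=c_{\nu,d}\,r_S^{1/2}\,\frac{R_0^{(\nu+d)/2}}{R_1^{\nu/2}}\,\frac{R_1(S)^{1/2}}{R_0(S)^{(d+1)/2}},\qquad c_{\nu,d}=\frac{\Gamma(\frac\nu2)\Gamma(\frac{d+1}2)}{\Gamma(\frac{\nu+d}2)\Gamma(\frac12)}.\tag{1}$$
Given probabilities $w_S$ that do not depend on $y$, the weighted arithmetic IBF is $B=\sum_Sw_SB_S$.

1.2. *Two information ratios.*

DEFINITION 1. The *information ratio of the weights* and the *information ratio of the design* are
$$N_w=\Big(\sum_Sw_Sr_S^{1/2}\Big)^{-2},\qquad N_*=\frac{|J|}{\max_S|J_S|}.$$

Always $N_w\ge N_*\ge1$. For replicates of a fixed design, both are of order $n^d$. When $k_0=0$ and $d=1$, $N_*$ is within a factor 2 of the effective sample size $\sum x_i^2/\max x_i^2$ of Berger, Bayarri and Pericchi (2014).

Limits of random quantities are in probability. Unless stated otherwise, they are taken along an arbitrary sequence of problems with $\nu\to\infty$, in which the design, dimensions, weights and parameters may all change.

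A *design sequence* is the special case in which dimensions and parameters are fixed and we observe the first $n$ of an infinite list of rows. It is *informative* if the smallest eigenvalue of $J_n$ tends to infinity, and *bounded* if $\sup_i\|x_i\|<\infty$.

**2. Consistency for arbitrary weights.**

2.1. *The penalty of an IBF.* Our first result shows that $\log N_w$ plays the part that $d\log n$ plays in BIC. Put
$$\ell=\nu\log(1+\lambda/\nu).$$

THEOREM 1. *Suppose $\nu\to\infty$ and $d\le\nu$. For any designs, weights and parameters,*
$$2\log B=\ell-\log N_w+O_P\big(\sqrt\ell+d+d\log(1+\lambda/d)\big).\tag{2}$$
*If $d/\nu\to0$ and $d/\lambda\to0$, the remainder is $o_P(\ell)$. In that case $B\to\infty$ if $\limsup\ell^{-1}\log N_w<1$, and $B\to0$ if $\liminf\ell^{-1}\log N_w>1$.*

PROOF. Take $\sigma=1$. Define probabilities $v_S=N_w^{1/2}w_Sr_S^{1/2}$, and let
$$\zeta_S=d^{d/2}R_1(S)^{1/2}R_0(S)^{-(d+1)/2}.$$
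By (1),
$$2\log B=-\log N_w+(\nu+d)\log\frac{R_0}{R_1}+2\log\Big[c_{\nu,d}\Big(\frac{R_1}d\Big)^{d/2}\Big]+2\log\sum_Sv_S\zeta_S.\tag{3}$$
Stirling's formula gives $\log c_{\nu,d}=\frac d2\log(d/\nu)+O(d)$. Since $R_1\sim\chi^2_\nu$, the third term is $O_P(d)$.

For the last term, note that $R_1(S)\sim\chi_1^2$, that $R_1(S)\le R_0(S)$, and that $R_0(S)$ is $\chi^2_{d+1}$ with noncentrality $\beta'J_S\beta\le\lambda$. Hence
$$E\zeta_S\le d^{d/2}E(\chi^2_{d+1})^{-d/2}=(d/2)^{d/2}\,\Gamma(\tfrac12)/\Gamma(\tfrac{d+1}2)=e^{O(d)},$$
and Markov's inequality bounds the term above by $O_P(d)$. In the other direction, Jensen's inequality gives
$$-2\log\sum_Sv_S\zeta_S\le\sum_Sv_S\big[\log d+|\log R_1(S)|+(d+1)\log(1+R_0(S)/d)\big].$$
The right side is nonnegative, with mean $O(d+d\log(1+\lambda/d))$, so Markov's inequality applies again.

For the second term, $R_0-R_1=\lambda+O_P(d+\sqrt\lambda)$ and $R_1/\nu=1+O_P(\nu^{-1/2})$. If $\lambda\le\nu$, then
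$$|\nu\log(R_0/R_1)-\ell|\le|\nu(R_0-R_1)/R_1-\lambda|=O_P(d+\sqrt\lambda).$$
If $\lambda>\nu$, then $\log(R_0/(\nu+\lambda))$ and $\log(R_1/\nu)$ are both $O_P(d/\nu+\nu^{-1/2})$, so the same difference is $O_P(d+\sqrt\nu)$. As $\ell\ge\min(\lambda,\nu)\log2$, in both cases
$$\nu\log(R_0/R_1)=\ell+O_P(d+\sqrt\ell).$$
Since also $d\ell/\nu\le d\log(1+\lambda/d)$, this proves (2).

Finally let $d/\nu\to0$ and $d/\lambda\to0$, so that $\ell/d\to\infty$. If $\lambda\le\nu$, then $d\log(1+\lambda/d)=o(\lambda)$. Otherwise it is at most $d\log(\nu/d)+d\ell/\nu=o(\nu)+o(\ell)$. Either way it is $o(\ell)$. $\square$

2.2. *Consistency under the smaller model.* When $d$ grows, the remainder in (2) can exceed the penalty, and the average in $B$ can have exponentially many dependent terms. Even so, there is an exact criterion.

THEOREM 2. *Let $M_0$ be true, and let the designs and weights be arbitrary.*

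(a) *If $\nu\to\infty$, with no restriction on $k_0$ or $d$, then $B\to0$ if and only if $dN_w\to\infty$.*

(b) *Suppose instead that $\sigma$ is known, $k_0=0$ and the prior for $\beta$ is constant, so that minimal training samples have size $d$. With no restriction on $n$ or $d$, $B\to0$ if and only if $N_w\to\infty$.*

Part (b) is proved in the Appendix. Part (a) uses the invariance of reference predictive distributions [cf. Berger, Pericchi and Varshavsky (1998)].

PROOF OF (a). If $d$ is bounded, (2) gives $2\log B=-\log N_w+O_P(1)$. By passing to subsequences, it remains to show that $B\to0$ whenever $d\to\infty$.

Fix $S$. Then $B_S$ is the ratio of the two predictive densities of $y_{S^c}$ given $y_S$. It is invariant under the maps $y\mapsto cy+Z\alpha$, $c\ne0$.

Let $y_S=\xi\sim\mathcal N(0,I)$, and draw $(\alpha,\sigma)$ from the $M_0$ posterior. The vector $(\xi-Z_S\alpha)/\sigma$ is again standard normal. Thus completing the sample from the $M_0$ predictive distribution gives every invariant statistic its null law. It follows that, for each invariant event $A$,
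$$E_0[B_S1_A]=P(y^*\in A),\tag{4}$$
where $y^*$ is $\xi$ completed from the $M_1$ predictive distribution.

We can construct $y^*$ explicitly. Let $a$ be a unit vector supported on $S$ and orthogonal to the columns of $W$. Let $e\sim\mathcal N_n(0,I)$ be independent of $\xi$, and put $\tau=a'e/a_S'\xi$, a standard Cauchy variable. Write $\hat v=W(W_S'W_S)^{-1}W_S'v_S$. Given $\xi$, the variable $1/|\tau|$ has the $M_1$ posterior law of $\sigma$, and we may take
$$\tau y^*=\tau\hat\xi+e-\hat e .$$
For this vector, $R_1=R_1(e)\sim\chi^2_\nu$. Its least squares estimate of $\beta$ is
$$\tau\hat\beta_S(\xi)+[\hat\beta(e)-\hat\beta_S(e)],$$
where $\hat\beta_S$ is the estimator based on $S$. The vectors $\hat\beta_S(\xi)$ and $\hat\beta(e)-\hat\beta_S(e)$ are independent centered normals, with covariances $J_S^{-1}$ and $J_S^{-1}-J^{-1}$. They are independent of $\tau$, because both estimators annihilate $a$. Hence $(R_0-R_1)/d$ is distributed as
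$$U=\frac1d\sum_{j=1}^d(\tau^2\mu_j+\mu_j-1)g_j^2 .\tag{5}$$
Here the $\mu_j\ge1$ are the eigenvalues of $JJ_S^{-1}$, and the $g_j$ are independent standard normals, independent of $\tau$.

Now let $F=\nu(R_0-R_1)/(dR_1)$, $\delta=\min(d,\nu)^{-1/4}$ and $A=\{|F-1|\le\delta\}$. Then $P_0(A)\to1$. By (4),
$$E_0[B_S1_A]\le P(|\chi^2_\nu/\nu-1|>\delta)+P(|U-1|\le3\delta).$$
When $\sum g_j^2\ge d/2$, the coefficient of $\tau^2$ in (5) is at least $1/2$. The event $|U-1|\le3\delta$ then confines $|\tau|$ to an interval of length at most $\sqrt{12\delta}$. Therefore
$$P(|U-1|\le3\delta)\le P(\chi^2_d<d/2)+\sqrt{12\delta}.$$
These bounds do not depend on $S$. So $E_0[B1_A]\to0$, and $B\to0$. $\square$

**3. Information-based training samples.** By Section 2, the weights must make $N_w$ large enough to confirm $M_0$, yet not so large as to hide a signal.

DEFINITION 2. Fix $k_0$ and $d$. A rule for choosing weights is *efficient* on a class of designs if, for some constant $C$, $\log N_w\le C(1+\log N_*)$ throughout the class.

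One rule is efficient on all designs: give equal weight to the training samples with $|J_S|\ge\frac12\max_{S'}|J_{S'}|$, and zero weight to the others. We call these the *near-maximal weights*. They satisfy $N_w\le2N_*$. Restriction to highly informative training samples was used by Rodriguez and Pericchi (2001) for dynamic models. Here it matters that information is measured for $\beta$ alone.

COROLLARY 1. *Let efficient weights be used along an informative design sequence. Then $B\to\infty$ for Lebesgue almost every $\beta$, and for every $\beta\neq0$ if $d=1$. Under $M_0$, $B\to0$ if and only if $N_*\to\infty$. The last condition holds if the sequence is bounded.*

PROOF. Comparison with one fixed training sample gives $N_*=O((\operatorname{tr}J_n)^d)$. For the stated values of $\beta$, Lemma 2 in the Appendix then gives $\log N_w=O(\log\lambda)$. Since $\nu\log(1+\lambda/\nu)$ increases in $\nu$, we have
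$$\ell/\log\lambda\to\infty\qquad\text{whenever }\nu,\lambda\to\infty.\tag{6}$$
So Theorem 1 gives $B\to\infty$. The assertion about $M_0$ follows from Theorem 2(a). For a bounded sequence, $\max_S|J_S|$ is bounded while $|J_n|\to\infty$. $\square$

We turn to the *information weights* of Berger and Pericchi (2004),
$$w_S=\frac{|W_S'W_S|}{\nu\,|W'W|}.\tag{7}$$
This distribution is also known as volume sampling [see Dereziński and Warmuth (2018)]. Its efficiency can be guaranteed by a property of the null design alone. For sets $U$ of $k_0$ rows, put
$$q_U=\frac{|Z_U|^2}{|Z'Z|},\qquad\bar q=\max_Uq_U,\qquad\kappa=\sum_Uq_U\,(q_U/\bar q)^{1/2},$$
with $\kappa=1$ if $k_0=0$. The $q_U$ sum to one, so $0<\kappa\le1$.

THEOREM 3. *For every design, the information weights satisfy*
$$N_*\le N_w\le\binom{k+1}{d}^6\,\frac{N_*^3}{\kappa^2}.$$
*In fixed dimension they are therefore efficient on every class of designs on which $\kappa$ is bounded away from zero.*

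PROOF. For sets $T$ of $k$ rows, let $p_T=|W_T|^2/|W'W|$ and $r_T=|J_T|/|J|$. By the Binet–Cauchy formula, (7) amounts to drawing $T$ with probability $p_T$ and adding one further row uniformly at random. Information increases when a row is added, so
$$N_w^{-1/2}\ge\sum_Tp_Tr_T^{1/2}.$$
Put $b=\binom{k+1}d$. Each $T$ has at most $b$ subsets of size $k_0$. Thus $|Z_T'Z_T|\le b\bar q\,|Z'Z|$, which gives $r_T\ge p_T/(b\bar q)$.

Let $S^*$ maximize $|J_S|$. For each $U$ with $q_U>0$, form $\tilde X=X-ZZ_U^{-1}X_U$, whose rows in $U$ vanish. The definition of $J_{S^*}$ gives $\tilde X_{S^*}'\tilde X_{S^*}\ge J_{S^*}$. By Binet–Cauchy, some $A\subset S^*$ of size $d$ has $|\tilde X_A|^2\ge|J_{S^*}|/b$. This $A$ is disjoint from $U$, and $T(U)=U\cup A$ satisfies
$$p_{T(U)}=\frac{|Z_U|^2\,|\tilde X_A|^2}{|Z'Z|\,|J|}\ge\frac{q_U}{bN_*}.$$
At most $b$ sets $U$ produce the same $T$. Consequently
$$N_w^{-1/2}\ge b^{-1}(b\bar q)^{-1/2}\sum_U\Big(\frac{q_U}{bN_*}\Big)^{3/2}=\frac{\kappa}{b^3N_*^{3/2}}.\qquad\square$$

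If all nonzero maximal minors of $Z$ have the same absolute value, then $\kappa=1$. This covers an intercept, a one-way layout and an additive two-way layout, however unbalanced, since their incidence matrices are totally unimodular.

If instead the leverages of $Z$ are at most $K/n$, then $\kappa^2\ge K^{-k_0}$. Indeed, Hadamard's inequality gives $\bar q\le(K/n)^{k_0}$, and convexity gives $\sum q_U^{3/2}\ge n^{-k_0/2}$. In none of these cases is anything required of the tested covariates.

REMARK. In fixed dimension it is enough to average over $L\ge n$ independent draws from (7). The resulting empirical weights $\hat w$ satisfy $N_*\le N_{\hat w}\le4N_w^{k+1}$ with probability tending to one. If $N_w\le n$, this follows from Chebyshev's inequality, since $r_S^{1/2}\in[0,1]$ has mean at least $n^{-1/2}$. If $N_w>n$, it follows because $r_S\ge p_T\ge n^{-k-1}$ for each draw, except with probability $1/n$.

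The next two examples show that neither the exponent in (7) nor the restriction on the null design is incidental.

EXAMPLE 1 (Findley's design). Let $k_0=0$, $d=1$ and $x_i=i^{-1/2}$, and take $w_S\propto J_S^{\,a}$ with $a\ge0$. For $s\ge0$,
$$\sum_{i<j}(1/i+1/j)^s\asymp n\sum_ii^{-s}.$$
Applying this with $s=a$ and $s=a+1/2$ gives
$$\frac{\log N_w}{\log n}\to\gamma(a)=\max\{0,\min(1,2-2a)\}.$$
Also $\ell\sim(\beta/\sigma)^2\log n$. By Theorem 1, $B\to\infty$ if $(\beta/\sigma)^2>\gamma(a)$, and $B\to0$ if $0<(\beta/\sigma)^2<\gamma(a)$. Thus $a=1$ is the smallest exponent that works. Weighting by the square root of the information leaves the threshold exactly where equal weights put it.

EXAMPLE 2 (A covariate in the null model). Let $M_0$ contain an intercept and a covariate $z$, and let $M_1$ add a covariate $x$. Let $w_S$ be proportional to *any* fixed positive function of the rows $W_S$, as in (7).

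Build a design sequence in stages, with $\delta_j=e^{-j^2}$. At stage $j$, append one row $(z,x)=(1,1)$, followed by $m_j$ rows $(\delta_j,0)$ and $m_j$ rows $(-\delta_j,0)$.

Hold the earlier stages fixed and let $m_j\to\infty$. The null coefficients become known, so $J\to j$. Every training sample contains a row $(1,1)$. Those whose other three rows are new rows $(\pm\delta_j,0)$ number of order $m_j^3$, and the rest number $O(m_j^2)$. The former therefore receive total weight tending to one. Fitting $x$ by $z$ shows that they have $J_S\le3\delta_j^2$.

We can thus choose $m_j$ so that $j/2\le J\le j$ and $N_w^{-1/2}\le3\delta_j$ at the end of stage $j$. This design sequence is bounded and informative. Yet, by Theorem 1, $B\to0$ along the ends of the stages for *every* $\beta\ne0$. The near-maximal weights are consistent here, by Corollary 1.

**4. Censored and discrete data.** Now let the $y_i$ be independent with densities $f(y\mid x_i'\beta)$, where $\beta\in\mathbb R^d$ and $d$ is fixed. We test the simple hypothesis $M_0:\beta=0$, starting from a constant prior under $M_1$. Put $J_n=\sum_{i\le n}x_ix_i'$ and $g(y,t)=\log f(y\mid t)$.

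ASSUMPTION 1.

(i) For each $y$, $g(y,\cdot)$ is finite, concave and bounded above.

(ii) Each of the sets $E_\pm=\{y:f(y\mid t)\to0\text{ as }t\to\pm\infty\}$ has positive probability under $f(\cdot\mid0)$.

(iii) For each $b$ there is a $C$ such that, for $|s|,|t|\le b$, the difference $\Delta=g(y,t)-g(y,s)$ satisfies
$$(t-s)^2/C\le E_t\Delta\le C(t-s)^2,\qquad E_t\Delta^2\le C(t-s)^2 .$$

The assumption holds for logistic regression and for Poisson regression with the log link. It also holds for exponential lifetimes with hazard $e^t$ under independent, identically distributed positive censoring times. There $f\propto\exp(\delta t-ue^t)$, where $u$ is the observed time and $\delta$ the failure indicator, and $E_t\Delta=P_t(\delta=1)(e^{s-t}-1-s+t)$. The censoring distribution need not be known.

For a set $A$ of observations, let
$$\Lambda_A(\beta)=\sum_{i\in A}[g(y_i,x_i'\beta)-g(y_i,0)],\qquad m_A=\int e^{\Lambda_A(\beta)}\,d\beta,$$
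dropping the subscript for the whole sample. Call $A$ *proper* if $m_A<\infty$. By (i), supersets of proper sets are proper.

DEFINITION 3. Draw observations without replacement, with probabilities proportional to the leverages $h_i=x_i'J_n^{-1}x_i$, and stop at the first proper set $S$. The *sequential information-weighted IBF* is $B=E^*[m/m_S]$, where $E^*$ averages over the draws. If the whole sample is not proper, set $B=1$ and regard $S$ as having infinite size.

THEOREM 4. *Suppose Assumption 1 holds and the design sequence is bounded and informative. Then the IBF of Definition 3 tends to $0$ under $M_0$. It tends to $\infty$ for almost every $\beta$, and for every $\beta\ne0$ if $d=1$.*

LEMMA 1. *Under the same conditions, and for any fixed $\beta$,*
$$\lim_{s\to\infty}\limsup_{n\to\infty}P_\beta(\#S>s)=0.$$

PROOF. For $v\ne0$, let
$$H_v=\{(x,y):x'v>0,\ y\in E_+\}\cup\{(x,y):x'v<0,\ y\in E_-\}.$$
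If the observations in $A$ meet every $H_v$, then the concave function $\Lambda_A$ tends to $-\infty$ along every ray, and $A$ is proper.

Consider first $s$ independent draws of an index, with probabilities $h_i/d$, each accompanied by a fresh response. The rows with $x_i'v=0$ have rank at most $d-1$, so their leverages sum to at most $d-1$. Also, $P_t(E_\pm)$ is positive and continuous in $t$, hence at least some $p>0$ on the bounded range of the $x_i'\beta$. So each $H_v$ has probability at least $p/d$.

The sets $H_v$ form a class of finite Vapnik–Chervonenkis dimension. On such a class, empirical probabilities converge uniformly to the true ones, at a rate not depending on the distribution [Vapnik and Chervonenkis (1971)]. Hence the draws meet every $H_v$ with probability tending to one as $s\to\infty$, uniformly in $n$.

These draws can be coupled to agree with the actual ones unless an index repeats. A repeat has probability at most $s^2\max_ih_i$, which tends to zero as $n\to\infty$. $\square$

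PROOF OF THEOREM 4. Rescale so that $\|x_i\|\le1$. Suppose first that $M_0$ holds. We show that $m=O_P(|J_n|^{-1/2})$ by the usual convexity argument [cf. Hjort and Pollard (1993)].

For fixed $R$, let $\phi(v)=R^{-2}\Lambda(RJ_n^{-1/2}v)$, and take $C$ from (iii) with $b=1$. For fixed $v$ and large $n$, the mean of $\phi(v)$ lies between $-C\|v\|^2$ and $-\|v\|^2/C$, and its variance is at most $C\|v\|^2/R^2$. Put $K_0=4dC+1$. With probability $1-O(R^{-2})$, we have $\phi\ge-K_0$ at the vertices of $[-2,2]^d$, and $\phi\le-1/(2C)$ on a fixed finite $1/(8CK_0)$-net of the unit sphere.

On this event, concavity and $\phi(0)=0$ give $|\phi|\le K_0$ on the cube. So $\phi$ is $2K_0$-Lipschitz on the unit ball. It follows that $\phi\le-1/(4C)$ on the sphere, and that $\phi(v)\le-\|v\|/(4C)$ outside it. Integration bounds $m|J_n|^{1/2}$ by a constant depending on $R$. Thus $m\to0$.

Let $G(y)=\max_{|t|\le1}|g(y,t)-g(y,0)|$. If $\sum_{i\in S}G(y_i)\le K$, then $m_S\ge\omega_de^{-K}$, where $\omega_d$ is the volume of the unit ball. These training samples contribute at most $me^K/\omega_d$ to $B$, and this tends to zero.

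Given the draws and $y_S$, the ratio $m/m_S$ has mean one. So the expected contribution of the other training samples is at most $P_0(\sum_{i\in S}G(y_i)>K)$. The responses, in order of drawing, are i.i.d. By Lemma 1, the limit superior of this probability therefore tends to zero as $K\to\infty$. Hence $B\to0$.

Now let $\beta\ne0$ be true. By Lemma 1, almost surely some initial segment of the data is proper. Let $i_1<\dots<i_s$ be the indices with $x_i\ne0$ in the shortest such segment. The sampler draws exactly these, in this order, with probability at least
$$\prod_{j=1}^s\frac{h_{i_j}}d\ge\prod_{j=1}^s\frac{\|x_{i_j}\|^2}{d\operatorname{tr}J_n}.$$
So $B\ge c\,(\operatorname{tr}J_n)^{-s}m$ for all large $n$, where the random variables $c>0$ and $s<\infty$ do not depend on $n$.

Put $\lambda=\beta'J_n\beta$, and now take $C$ from (iii) with $b=\|\beta\|+1$. Then $\Lambda(\beta)\ge\lambda/C-O_P(\sqrt\lambda)$. Moreover, $E|\Lambda(\beta)-\Lambda(\tilde\beta)|$ is bounded uniformly over the ball $\|\tilde\beta-\beta\|^2\le1/\operatorname{tr}J_n$. Jensen's inequality on this ball gives
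$$\log m\ge\lambda/C-\tfrac d2\log\operatorname{tr}J_n-O_P(1+\sqrt\lambda).$$
By Lemma 2, $\lambda/\log\operatorname{tr}J_n\to\infty$ for the stated values of $\beta$. Thus $B\to\infty$. $\square$

**5. The limits of automatic model selection.** Corollary 1 leaves out designs such as $x_i=2^i$, for which information diverges but $N_*$ stays bounded. One might hope that a better method would cover every informative design. We now show that no method with two basic symmetries does. Dimensions are fixed throughout this section.

DEFINITION 4. A *procedure* assigns to each design and data set a probability of selecting $M_1$. It is *automatic* if this probability is unchanged by permuting the observations and by reparametrizing $X$ as $XA+ZA_0$, with $A$ nonsingular.

Examples are AIC, BIC, $F$-tests with level depending on $n$, the usual mixtures of $g$-priors, and the rule "select $M_1$ if $B>1$" for the near-maximal weights, the information weights or Definition 3. The next theorem uses only permutations and the rescalings $X\mapsto cX$. Invariance under the latter is part of Criterion 6 of Bayarri et al. (2012).

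5.1. *No automatic procedure is always consistent.* Consider either a model satisfying Assumption 1, or the linear model with true values $\alpha=0$ and $\sigma=1$. In the linear model, the $z_i$ may be restricted to any set spanning $\mathbb R^{k_0}$, for instance to $z_i=1$.

THEOREM 5. *Let $\Pi$ be any probability distribution for $\beta$, possibly a point mass. Suppose that, when $\beta\sim\Pi$, an automatic procedure selects $M_1$ with probability tending to one along every informative design sequence with $\|x_i\|\le1$. Let $a_i\ge1$ tend to infinity, however slowly. Then there is an informative design sequence with $\|x_i\|\le a_i$ for which*
$$\limsup_{n\to\infty}P_0(\text{select }M_1)>0.$$

PROOF. Call the probability of selecting $M_1$ under $\Pi$ the power. Among finite designs with $\|x_i\|\le1$, we claim that there is one, $D$, such that $D$ and all its extensions have power at least $1/2$.

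If not, we could alternate forever between appending a fixed block of full rank and passing to an extension with power below $1/2$. By superadditivity of $J$, the resulting sequence would be informative, contrary to hypothesis. [This is the locking-sequence argument of Blum and Blum (1975).] We may assume that $D$ has full rank. Let $n_0$ be its size.

Let $D_j$ be $D$ with every $x_i$ multiplied by $2^j$. Concatenate $D_0,D_1,D_2,\dots$, inserting enough rows with $x=0$ between blocks to keep $\|x_i\|\le a_i$. This sequence is informative.

Stop it at the end of $D_j$, divide all the $x_i$ by $2^j$, and move the last block to the front. These operations do not change the null probability $\pi_j$ of selecting $M_1$. They produce an extension of $D$ with $\|x_i\|\le1$ and $\sum\|x_i\|^2\le4n_0/3$. Its power is at least $1/2$.

Choose $b$ with $\Pi(\|\beta\|>b)\le1/4$. For the transformed design, some $\beta$ with $\|\beta\|\le b$ leads to selection of $M_1$ with probability at least $1/4$. The Kullback–Leibler divergence of $P_\beta$ from $P_0$ is at most $K=4Cb^2n_0/3$, with $C$ as in Assumption 1(iii), or $C=1/2$ in the linear model. For any event $A$, the data processing inequality gives
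$$P_\beta(A)\log\frac1{P_0(A)}\le\mathrm{KL}(P_\beta\|P_0)+\log2.\tag{8}$$
Hence $\pi_j\ge e^{-4K}/16$ for every $j$. $\square$

REMARK. Neither symmetry can be dropped from the theorem. In the linear model, putting all weight on the first training sample to appear respects units but not order. Equal weights on the minimizers of $\big|\log|J_S|\big|$ respect order but not units. In both cases $N_w\asymp|J_n|$. The proof of Corollary 1 then gives consistency, under $M_0$ and almost every $\beta$, along every informative sequence.

5.2. *The best that can be done.* We return to the linear model. Since something must be given up, we ask that strong signals always be detected, and look for the designs on which $M_0$ can then be confirmed.

Let $\mathcal D$ be a class of designs closed under permutation and reparametrization, such as all designs, or all those whose null model is an intercept.

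DEFINITION 5. A procedure is *uniformly consistent under $M_1$* on $\mathcal D$ if the following holds. Take any designs in $\mathcal D$ with $n\to\infty$, each containing a training sample with $J_S\ge I$. Take any numbers $t\ge1$ with $t^2\operatorname{tr}J\to\infty$. Then, when $\beta\sim\mathcal N_d(0,t^2\sigma^2I)$, the probability of selecting $M_1$ tends to one.

The condition $J_S\ge I$ fixes the units; after a single change of units it holds along any design sequence of full rank. The signal may grow because data accumulate or because the effect is large. These are the situations addressed by Criteria 2 and 3 of Bayarri et al. (2012).

THEOREM 6. *Fix $k_0$ and $d$, and let $B$ use weights that are efficient on $\mathcal D$ and make it automatic. Then the rule "select $M_1$ if $B>1$" is uniformly consistent under $M_1$ on $\mathcal D$. For any sequence of designs in $\mathcal D$ with $n\to\infty$, the following are equivalent:*

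(a) *some automatic procedure, uniformly consistent under $M_1$ on $\mathcal D$, has $P_0(\text{select }M_1)\to0$ along the sequence;*

(b) *$N_*\to\infty$;*

(c) *$B\to0$ under $M_0$.*

*This applies to the near-maximal weights on every $\mathcal D$, and to the information weights whenever $\kappa$ is bounded away from zero on $\mathcal D$.*

PROOF. In the setting of Definition 5, $N_*\le|J|\le(\operatorname{tr}J)^d$. Write $\beta=t\sigma\xi$ in an orthonormal eigenbasis of $J$, with the largest eigenvalue first, so that $\xi$ is standard normal. Then
$$\lambda\ge\xi_1^2\,t^2\operatorname{tr}J/d.$$
For each fixed $\xi$ with $\xi_1\ne0$, we get $\lambda\to\infty$ and $\log N_w=O(\log\lambda)$. Theorem 1 and (6) give $B\to\infty$. Integrating over $\xi$ proves uniform consistency.

Theorem 2(a) shows that (b) implies (c). By what was just proved, (c) implies (a).

Suppose (a) holds but $N_*\le K$ along a subsequence. Reparametrize each design so that $Z'X=0$ and its most informative training sample has $J_S=I$. Then $J\ge I$ and $|J|\le K$, so $J\le KI$.

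Take $\alpha=0$ and $\sigma=1$. The null probabilities $\pi_n$ of selecting $M_1$ are unchanged, and tend to zero. Averaging (8) over $\beta\sim\mathcal N_d(0,t^2I)$ bounds the probability of selecting $M_1$ by
$$\frac{Kdt^2/2+\log2}{\log(1/\pi_n)}.$$
This tends to zero if $t\to\infty$ slowly enough, contradicting uniform consistency. $\square$

EXAMPLE 3. For $k_0=0$ and $x_i=2^i$, we have $N_*\to16/15$. Any automatic procedure that confirms $M_0$ on this design must therefore miss a diverging signal on some other designs. BIC is such a procedure, and Findley's example is one place where it pays the price.

**6. Conclusions.** The results give a fairly definite account of the choice of training samples in regression.

- In the linear model, a weighting acts through the single number $N_w$. This number determines consistency under the smaller model and, for $d$ small relative to $\nu$ and $\lambda$, the detection threshold under the larger.
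- Information weights can be trusted when the null model is an intercept, an additive one- or two-way layout, or has leverages of order $1/n$. For other null models, training samples should be compared by their information about the tested coefficients, and the weak ones discarded.
- For censored and discrete data with a simple null and bounded covariates, sequential sampling in proportion to leverage is consistent however slowly information diverges.
- Some judgement is unavoidable, since no automatic procedure is consistent for all informative designs. In the sense of Theorem 6, efficient weights leave nothing to be gained by another automatic method.

Several restrictions should be kept in mind. We have compared two nested models, and Sections 4 and 5 assume fixed dimension. Theorem 1 does not locate the threshold when $\lambda$ is of the same order as $d$. We have not treated nuisance parameters outside the normal linear model. Finally, all our conclusions concern consistency; they do not assert that the IBFs converge to Bayes factors for fixed intrinsic priors.

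## APPENDIX

LEMMA 2. *Along an informative design sequence, $\beta'J_n\beta\ge(\operatorname{tr}J_n)^{1/2}$ for all large $n$. This holds for almost every $\beta$, and for every $\beta\ne0$ if $d=1$.*

PROOF. The case $d=1$ is immediate. In general, group the indices $n$ according to the interval $[2^j,2^{j+1})$ containing $\operatorname{tr}J_n$. Let $v_j$ be a leading unit eigenvector of the first matrix in group $j$. Since $J_n$ increases, $\beta'J_n\beta\ge2^j(v_j'\beta)^2/d$ throughout the group.

Within any ball, the set $\{|v_j'\beta|<j^{-2}\}$ has measure $O(j^{-2})$. By the Borel–Cantelli lemma, almost every $\beta$ eventually satisfies $\beta'J_n\beta\ge2^j/(dj^4)$, which suffices. $\square$

PROOF OF THEOREM 2(b). Take $\sigma=1$. Let $H$ be the projection on the columns of $X$, with diagonal entries $h_i$, and put $\varepsilon_i=1-h_i$. Direct integration gives
$$B_S=r_S^{1/2}\exp\{(y'Hy-\|y_S\|^2)/2\}.$$

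*Necessity.* Two orthogonal projections of equal rank are interchanged by some orthogonal transformation. So the exponent is symmetrically distributed, and $P_0(B_S\ge r_S^{1/2})\ge1/2$. With $v_S=N_w^{1/2}w_Sr_S^{1/2}$, the variable
$$Y=\sum_Sv_S1\{B_S\ge r_S^{1/2}\}$$
lies in $[0,1]$ and has mean at least $1/2$. Hence $P_0(Y\ge1/4)\ge1/3$. Since $B\ge N_w^{-1/2}Y$, convergence of $B$ to zero forces $N_w\to\infty$.

*Sufficiency.* All the $B_S$ share a common factor, and removing it leaves products of independent variables. Let
$$Q=\sum_{i\ne j}H_{ij}y_iy_j,\qquad V=\sum_ih_i\varepsilon_i,\qquad D_S=\sum_{i\in S}\varepsilon_i=\sum_{i\notin S}h_i .$$
Then $Q$ has mean zero and variance $2V$, and $D_S\ge V/2$. Moreover,
$$B_Se^{-Q/2}=r_S^{1/2}\prod_{i\in S}e^{-\varepsilon_iy_i^2/2}\prod_{i\notin S}e^{h_iy_i^2/2}.\tag{9}$$
The number $r_S$ equals the principal minor of $I-H$ on $S^c$. Hadamard's inequality gives $r_S\le\rho_S$, where $\rho_S=\prod_{i\notin S}\varepsilon_i$. Using $1+\varepsilon\ge2^\varepsilon$ on $[0,1]$, we obtain
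$$E_0[B_Se^{-Q/2}]=\Big(\frac{r_S}{\rho_S}\Big)^{1/2}\prod_{i\in S}(1+\varepsilon_i)^{-1/2}\le\Big(\frac{r_S}{\rho_S}\Big)^{1/2}2^{-D_S/2}\le2^{-V/4}.\tag{10}$$
If $V\to\infty$, then $Q=o_P(V)$, and (10) gives $B\to0$. By passing to subsequences, we may therefore suppose $V\le K$, so that $Q=O_P(1)$.

Fix $\eta\in(0,1/2)$. Let $\mathcal I=\{i:\varepsilon_i<\eta\}$, and let $A$ be the event that $\varepsilon_iy_i^2\le\eta^{1/4}$ for all $i\in\mathcal I$. Since $\sum_{\mathcal I}\varepsilon_i\le2K$,
$$P_0(A^c)\le3\eta^{-1/2}\sum_{i\in\mathcal I}\varepsilon_i^2\le6K\eta^{1/2}.$$

Suppose $S$ omits some $i\in\mathcal I$. The corresponding factor in (9) tilts the law of $y_i$ to $\mathcal N(0,1/\varepsilon_i)$. So
$$E_0[B_Se^{-Q/2}1_A]\le P(\chi_1^2\le\eta^{1/4})\le\eta^{1/8}.$$

Otherwise $\varepsilon_i\ge\eta$ for all $i\notin S$, and $\log(1/\rho_S)\le\sum_{i\notin S}h_i/\varepsilon_i\le D_S/\eta$. Put $c=\frac12\eta\log2$, which is less than $1/2$. Since $r_S/\rho_S\le1$, (10) gives
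$$E_0[B_Se^{-Q/2}]\le(r_Se^{D_S/\eta})^c\,2^{-D_S/2}=r_S^{\,c}.$$

By Jensen's inequality, $\sum_Sw_Sr_S^{\,c}\le N_w^{-c}$. Combining the two cases,
$$E_0[Be^{-Q/2}1_A]\le\eta^{1/8}+N_w^{-c}.$$
Letting $N_w\to\infty$ and then $\eta\to0$ shows that $Be^{-Q/2}\to0$. Hence $B\to0$. $\square$
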